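# The Limit of Win–Win Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that replaces its best fixed price by revenue-maximizing dynamic pricing earns more, and Chen and Gallego (2019) report that its customers usually gain as well. We determine how thin the tail of demand can be if customers are never to lose. The setting is the single-product Poisson model with smooth regular demand. Let $m(p)$ be the expected surplus of a buyer at price $p$. We prove that if dynamic pricing never lowers consumers' surplus when capacity is scarce, then valuations are unbounded and $m(p)$ is eventually at least a constant multiple of $1/\ln\ln p$. This rate is exact. We construct a regular demand function with a strictly increasing hazard rate and $m(p)\sim 1/\ln\ln p$ for which dynamic pricing strictly raises consumers' surplus for every capacity and horizon. We also show that when the revenue rate is only weakly concave, dynamic pricing can lower welfare by an amount proportional to the size of the system, even if elasticity is almost constant.

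**Keywords:** dynamic pricing • static pricing • consumers' surplus • mean residual life • lower bounds

## 1. Introduction

Airlines, hotels, and ticket sellers often defend dynamic pricing on the ground that it wastes less capacity than a fixed price. Customers reply that it makes them pay more. Both claims can be true, and the net effect on consumers depends on the demand function, the capacity, and the length of the selling season.

A regulator rarely evaluates a pricing practice one flight or one concert at a time. It is therefore useful to know which demand functions guarantee that consumers do not lose, whatever the capacity and horizon.

Chen and Gallego (2019) relate this question to the surplus per sale, $m(p)$. Under constant elasticity $m$ increases with price, and they prove that dynamic pricing is win–win. Under exponential demand $m$ is constant, and they observe the same conclusion numerically. Under linear demand $m$ decreases, and they find losses when capacity is very small and the horizon very long. These examples leave open whether a guarantee is possible when $m$ decreases and, if so, how fast $m$ may fall.

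### 1.1. Contributions and Main Results

Our first result is a lower bound for all regular demand functions (Definition 1). If dynamic pricing is win–win in every scarce market, then valuations are unbounded and
$$\liminf_{p\to\infty} m(p)\ln\ln p>0 .$$
No monotonicity of the hazard rate and no extreme-value condition is assumed. The guarantee therefore fails for every regular demand function with a finite choke price, for normal valuations, and for Weibull valuations with shape above one.

Our second result shows that the bound cannot be improved. We construct a regular demand function with $m(p)\ln\ln p\to1$ for which consumers strictly gain in every market, scarce or not. Its surplus per sale decreases to zero, so the firm and the buyer have opposed interests at every price. The thinnest tails compatible with the guarantee are thus slightly thinner than exponential.

Our third result concerns the conditions proposed by Chen and Gallego. An example outside the regular class has a concave revenue rate and elasticity in an arbitrarily short interval, yet dynamic pricing causes a linear loss of surplus and welfare. It shows that their Theorem 1 does not hold under weak concavity alone.

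Section 2 sets up the comparison, and Section 3 treats large systems. Section 4 states the two main theorems. Section 5 gives the example on elasticity. Proofs are in the appendix.

### 1.2. Literature Review

The model is due to Gallego and van Ryzin (1994), whose closed form for exponential demand serves as a comparison system in our construction. Later work measures the revenue gained by adjusting prices. See Jasin (2014) for large systems, Dütting et al. (2016) for worst cases, and Abdallah and Reed (2026) and Ekbatani (2026) for fixed inventory in large markets, where tails also matter. Our proof of Proposition 1 re-solves the fluid problem once, a device used by Reiman and Wang (2008).

The closest work on consumers is Chen and Gallego (2019), which builds on the constant elasticity analysis of McAfee and te Velde (2008). Stamatopoulos et al. (2019) study welfare gains driven by holding costs, and Williams (2022) estimates welfare effects in airline markets. We know of no earlier necessary condition on the tail of demand for the win–win property.

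In static allocation problems, the direction of the hazard rate decides whether buyers prefer rationing or market-clearing prices (Hartline and Roughgarden 2008, Bulow and Klemperer 2012). The dividing case there is exactly exponential, and we use the convexity behind those results. Our threshold lies beyond the exponential because dynamic pricing also changes the number of units sold.

## 2. Dynamic and Static Pricing

A firm has $c\ge1$ units to sell over a horizon $T>0$. At price $p$, sales follow a Poisson process with rate $d(p)$ until inventory runs out. We call $(T,c)$ a *market*.

### 2.1. Demand and Surplus per Sale

**Definition 1.** A demand function is *regular* if, for some choke price $\bar p\le\infty$:

1. $d$ is positive, continuous, and integrable on $[0,\bar p)$, tends to zero at $\bar p$, and vanishes beyond it;
2. $d$ is twice continuously differentiable with $d'<0$ on $(0,\bar p)$;
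3. the virtual valuation $\varphi(p)=p-k(p)$, where $k=-d/d'$, satisfies $\varphi'>0$.

The hazard rate is $1/k$ and the elasticity is $\eta=p/k$. The monopoly price $\hat p$ solves $\varphi(\hat p)=0$. The surplus rate is $\mathcal S(p)=\int_p^\infty d$, and the surplus per sale is $m=\mathcal S/d$. Differentiation gives
$$m'=\frac mk-1,\qquad -\frac{pm'}{m}=\frac pm-\eta,\qquad \mathcal S(p)=\mathcal S(p_0)\exp\Big(-\int_{p_0}^p\frac{du}{m(u)}\Big).\tag{1}$$

As functions of the sales rate $q$, revenue and surplus accrue at rates $g(q)=q\,d^{-1}(q)$ and $\sigma(q)=\mathcal S(d^{-1}(q))$. Both vanish at $q=0$. Their derivatives are $g'=\varphi$ and $\sigma'=k$, evaluated at $d^{-1}(q)$.

### 2.2. The Two Policies

Let $r(z)=\max_p(p-z)d(p)$, and note that $r(z)\le\mathcal S(z)$. With time-to-go $t$ and inventory $x$, the optimal revenue satisfies
$$\partial_tV(t,x)=r(\Delta V(t,x)),\qquad V(0,x)=V(t,0)=0,\tag{2}$$
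where $\Delta V(t,x)=V(t,x)-V(t,x-1)$. The optimal price is $\varphi^{-1}(\Delta V)$. The marginal value $\Delta V$ is nonnegative, nondecreasing in $t$, and nonincreasing in $x$ (Gallego and van Ryzin 1994). Let $S_d$ be the expected consumers' surplus under this policy.

For a Poisson variable $N$ with mean $\mu$, define
$$M(\mu)=\mathbb E\min(N,c),\quad \alpha(\mu)=\Pr(N<c),\quad w(\mu)=\Pr(N>c),\quad y(\mu)=\frac{cw}{\mu\alpha}.$$
Then $M'=\alpha$ and $M=\mu\alpha+cw=(1+y)\mu\alpha$. The optimal static price $p_f$ maximizes $pM(Td(p))$. It gives consumers $S_f=m(p_f)M(Td(p_f))$.

**Lemma 1.** *The function $y$ increases from $0$ to $\infty$. For regular demand, $p_f$ is the unique solution in $(\hat p,\bar p)$ of $\eta(p)=1+y(Td(p))$.*

**Definition 2.** A market is *scarce* if $c\le Td(\hat p)$. Dynamic pricing is *win–win* in a market if $S_d\ge S_f$.

The firm never loses from dynamic pricing, so only consumers appear in the definition.

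## 3. Consumers' Surplus in Large Systems

Fix $p\in(\hat p,\bar p)$. By Lemma 1, each capacity $c$ has a unique horizon $T_c$ for which $p_f=p$. Let $Z$ be standard normal with distribution function $\Phi$.

**Proposition 1.** *Let $d$ be regular and $\zeta=\Phi^{-1}(1-1/\eta(p))$. As $c\to\infty$, we have $c/T_c\to d(p)$, and in the market $(T_c,c)$,*
$$S_d-S_f=\big[m(p)\,\mathbb E(Z+\zeta)^+-k(p)\,\zeta\big]\sqrt c+o(\sqrt c).$$

The first term is the surplus that the static price loses through stockouts. The second reflects the gap between the static price and the market-clearing price. When elasticity exceeds two, the static seller prices below the market-clearing level to guard against leftovers, and dynamic pricing removes this discount.

For $d(p)=1-p$ we have $m=k/2$, and the bracket is negative when $\zeta>\mathbb E(Z-\zeta)^+$. This holds whenever the limiting ratio $c/T$ is below $0.28$, while scarcity means $c/T\le0.5$. In large systems with linear demand, consumers thus lose over more than half of the scarce range.

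## 4. How Thin Can a Win–Win Tail Be?

### 4.1. A Lower Bound

**Theorem 1.** *Let $d$ be regular, and suppose dynamic pricing is win–win in every scarce market. Then $\bar p=\infty$ and $\liminf_{p\to\infty}m(p)\ln\ln p>0$.*

By (1), the theorem gives $\mathcal S(p)\ge\exp(-Cp\ln\ln p)$ for some $C$ and all large $p$. If the hazard rate is nondecreasing, then $m\le k$, so the hazard rate must be $O(\ln\ln p)$.

**Corollary 1.** *Dynamic pricing strictly lowers consumers' surplus in some scarce market if demand is regular with a finite choke price, if valuations are normal, or if they are Weibull with shape greater than one.*

### 4.2. A Matching Construction

**Theorem 2.** *For every $\kappa>0$ there is a regular demand function with a strictly increasing hazard rate and $m(p)\ln\ln p\to\kappa$ such that $S_d>S_f$ for every $T>0$ and every integer $c\ge1$.*

The demand function is explicit up to one sufficiently large constant $B$. For $\ell\in\mathbb R$, put $\bar\ell=\max(\ell,B)$ and
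$$j(\ell)=\frac{B+\ln\ln B}{B+\ln\ln\bar\ell},\qquad p(\ell)=\int_0^\ell j(u)\,du+\int_0^\infty j(\ell+u)e^{-u}\,du.\tag{3}$$
Set $d(p(\ell))=e^{-\ell}$ wherever $p(\ell)\ge0$, and rescale prices to obtain the desired $\kappa$. The resulting tail is $d(p)=\exp(-(1+o(1))\,p\ln\ln p/\kappa)$.

### 4.3. Discussion

A heuristic explains the iterated logarithm. Consider one unit and a nearly exponential tail, and measure money so that $m\approx1$ near the static price $p$. That price attracts about $\ln p$ willing buyers and leaves the unit unsold with probability about $1/(p\ln p)$. Dynamic pricing almost removes this risk, but raises the average price by about $\ln\ln p$. Consumers break even when
$$-\frac{m'}{m}\ln\ln p\approx\frac1{p\ln p},$$
and $m=1/\ln\ln p$ solves this equation. The proof of Theorem 1 must find a price where this calculation is valid even if $m$ oscillates. The proof of Theorem 2 must control all capacities at once.

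The condition in Theorem 1 is necessary but not sufficient. Logit demand $d(p)=1/(1+e^{p-a})$ has $m(p)\to1$. At $p=a$ it has $k=2$, $m=2\ln2$, and $\eta=a/2$, so the bracket in Proposition 1 is negative when $a$ is large.

## 5. Extension: Nearly Constant Elasticity

Chen and Gallego show that a narrow range of elasticities keeps the surplus under dynamic pricing close to its maximum. Such closeness does not settle the comparison with the static price.

**Proposition 2.** *For every $b>1$ and $\varepsilon>0$, there are $\delta>0$ and a continuous, piecewise smooth demand function with the following properties. The revenue rate $g$ is concave, $d(\hat p)=1$, and the one-sided elasticities lie in $[b-\varepsilon,b+\varepsilon]$ for all $p>\hat p$. In the market $(T,c)=(2n,n)$ with $n$ large, consumers' surplus and social welfare are both at least $\delta n$ lower under revenue-maximizing dynamic pricing than under the optimal static price.*

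Theorem 1 of Chen and Gallego asserts that, for concave $g$ and scarce capacity, the Pareto frontier between the revenue and welfare optima has length $o(n)$. Here welfare at the two ends differs by at least $\delta n$. The function $g$ in the example has a short linear piece, which their hypothesis allows and Definition 1 excludes.

## 6. Conclusion and Future Research

For regular demand, a guarantee that dynamic pricing is win–win can survive a surplus per sale that vanishes like $1/\ln\ln p$, and it cannot survive faster decay. Several questions remain.

- **Size of the loss.** Theorem 1 determines a sign. For thin unbounded tails, the loss it finds may be small.
- **A full characterization.** We identify the extremal tail, but not the set of all demand functions that are win–win in every market.
- **Strategic customers.** Waiting changes both the price increase and the risk of leftovers, so it may move the threshold.

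## Appendix. Proofs

### A.1. Proof of Lemma 1

We have
$$\frac{y(\mu)}\mu=c\,\frac{\sum_{i>c}\mu^{i-2}/i!}{\sum_{i<c}\mu^i/i!}.$$
Dividing both sums by $\mu^{c-1}$ shows that this ratio is increasing. Hence $y$ increases from $0$ to $\infty$.

With $\mu=Td(p)$, the derivative of static revenue is $M-\eta\mu\alpha=\mu\alpha\,(y-\varphi/k)$. It is positive for $p\le\hat p$. For $p>\hat p$ we have $kd=r(\varphi)$, so the derivative has the sign of $Ty(\mu)/\mu-\varphi/r(\varphi)$. This expression strictly decreases in $p$. Revenue tends to zero at $\bar p$, so the sign changes exactly once. ∎

### A.2. Proof of Proposition 1

Constants in this proof may depend on $d$ and $p$. Write $T=T_c$ and $\mu=Td(p)$, so that $\mu\alpha/M=1/\eta(p)$. The function $\mu\alpha/M$ is decreasing, and at $c+u\sqrt c$ it tends to $1-\Phi(u)$ by the central limit theorem. Therefore $\mu=c+\zeta\sqrt c+o(\sqrt c)$ and $\bar q:=c/T\to d(p)$. By uniform integrability,
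$$S_f=m(p)\big[\mu-\sqrt c\,\mathbb E(Z+\zeta)^+\big]+o(\sqrt c).\tag{4}$$

We next show that $V(T,c)\ge Tg(\bar q)-O(c^{1/3})$. Sell at rate $\bar q$ until the time-to-go is $t_0=c^{2/3}$, and let $N_1$ be the Poisson demand in this stage. The expected number of lost sales is
$$\mathbb E(N_1-c)^+\le \operatorname{Var}(N_1)/(4t_0\bar q)=O(c/t_0).$$
The variable $\tilde q=(c-N_1)/t_0$ has mean $\bar q$ and variance at most $c/t_0^2$. If $\tilde q$ lies in a small fixed neighborhood of $d(p)$, sell at rate $\tilde q$ for the remaining time. Otherwise stop. In both cases the conditional second-stage revenue is at least
$$t_0\big[g(\bar q)+g'(\bar q)(\tilde q-\bar q)-C(\tilde q-\bar q)^2\big]-C\sqrt{t_0}.$$
The total loss relative to $Tg(\bar q)$ is thus $O(c/t_0+\sqrt{t_0})=O(c^{1/3})$.

Let $q_t$ be the optimal sales rate, set to zero after a stockout, and let $Q=\mathbb E\int_0^T q_t\,dt\le c$. Since $g$ is concave and $g''<0$ near $d(p)$, there is $\delta>0$ such that
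$$g(q)\le g(\bar q)+g'(\bar q)(q-\bar q)-\delta(q-\bar q)^2\quad\text{on }[0,d(0)]$$
for all large $c$. Consequently
$$g'(\bar q)(c-Q)+\delta\,\mathbb E\int_0^T(q_t-\bar q)^2dt=O(c^{1/3}).$$
Here $g'(\bar q)\to\varphi(p)>0$. Also, $\sigma$ differs from its tangent at $\bar q$ by at most $C(q-\bar q)^2$. It follows that
$$S_d=T\sigma(\bar q)+O(c^{1/3})=m(p)\mu+k(p)(c-\mu)+O(c^{1/3}).$$
Subtracting (4) completes the proof. ∎

### A.3. Proof of Theorem 1

Large markets first force $m$ to decrease slowly.

**Lemma 2.** *Under the hypotheses of Theorem 1, $(p^{1/4}m(p))'\ge0$ at every $p>\hat p$ with $p/m(p)\ge51$. Moreover, $\bar p=\infty$.*

*Proof.* The markets in Proposition 1 are scarce for large $c$, so $k\zeta\le m\,\mathbb E(Z+\zeta)^+$ at every $p>\hat p$. If $\eta\ge50$, then $\zeta>2$ and
$$\mathbb E(Z+\zeta)^+=\zeta+\int_\zeta^\infty(1-\Phi(u))\,du\le\zeta+\frac1{\eta\zeta}.$$
Since $p/m=\eta k/m$, we obtain
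$$p/m-\eta\le\zeta^{-2}\le1/4\qquad\text{whenever }\eta\ge50.\tag{5}$$

Suppose that $p/m\ge51$ and $\eta<50$ at some $p_1>\hat p$. While both inequalities hold, $m'=\eta m/p-1<-1/51$, so $p/m$ increases. By (5), $\eta$ cannot then reach $50$. Both inequalities therefore persist on $[p_1,\bar p)$, and the bound on $m'$ forces $\bar p<\infty$. But bounded elasticity on $[p_1,\bar p)$ keeps $d$ away from zero, a contradiction.

Hence $p/m\ge51$ implies $\eta\ge50$, and (1) and (5) give the first claim. If $\bar p<\infty$, then $m(p)\le\bar p-p\to0$, which contradicts that claim. ∎

Put $v(p)=1/(\ln\ln p-3)$ and $f=m/v$ for large $p$. Suppose that $\liminf f=0$. We find a scarce one-unit market in which consumers lose. The constants in $O(\cdot)$ below are absolute.

**Step 1: Choosing the static price.** There are arbitrarily large $a$, and $b>a$, such that $f\le1$ on $[a,b]$ and $f(b)\le f(a)/10$. This is immediate if $f\le1$ eventually. Otherwise, take a large point where $f>1$ and a later point $b$ with $f(b)\le1/10$, and let $a$ be the last point before $b$ where $f=1$.

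For large $a$ we have $m\le v\le1$ on $[a,b]$. By Lemma 2, $p^{1/4}f$ is nondecreasing there, so $b\ge10^4a$. The function $F(p)=(1-a/p)f(p)$ is then strictly increasing on $(a,5a)$. It also satisfies $F(2a)\ge2^{-5/4}f(a)$, whereas $F\le2^{1/4}f(a)/10$ on $[b/2,b]$. Its maximum over $[a,b]$ is therefore attained at some $p_*\in[5a,b/2]$.

Thus $m\le\bar m:=F(p_*)v(p)/(1-a/p)$ on $[p_*/2,2p_*]$, with tangency at $p_*$. On this interval $|\bar m''|=O(m(p_*)/p_*^2)$. Moreover,
$$\gamma:=-\frac{p_*m'(p_*)}{m(p_*)}=\frac1{\ln p_*\,(\ln\ln p_*-3)}+\frac a{p_*-a}\le1.\tag{6}$$

Let $n=p_*/m(p_*)\ge p_*$ and $D=n^{1/4}$. Change the units of money and time so that $m$ and $d$ equal one at this price. The price becomes $n$, and its elasticity is $n-\gamma$ by (1). The symbol $p_*$ keeps its original numerical value. Taylor's theorem gives
$$m(n+u)\le1-\gamma u/n+O(n^{-3/2})\qquad(|u|\le D).\tag{7}$$
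Lemma 2 gives $m(n+u)\ge1-O(n^{-3/4})$ for $0\le u\le D$. Inserting these bounds in (1) and using $d=\mathcal S/m$, we get for large $n$
$$d(n+u)\ge e^{-u}/2\quad(|u|\le D),\qquad d(n+D)\le2e^{-D}.$$
In particular,
$$r(n+u)\ge d(n+u+1)\ge e^{-u}/6\qquad(-D\le u\le D-1).\tag{8}$$

**Step 2: The static policy.** Take $c=1$ and $T=\mu$, where $(e^\mu-1)/\mu=n-\gamma$. By Lemma 1, $p_f=n$. For large $n$ we have $\ln n\le\mu\le2\ln n$, the market is scarce, and
$$S_f=1-e^{-\mu}\ge1-\frac1{(n-1)\mu}.\tag{9}$$

**Step 3: The dynamic policy.** Write $V(t)=V(t,1)$, so that $V'=r(V)$. By (8) and the monotonicity of $r$, the time $V$ needs to reach $n+\ln\mu-2$ is
$$\int_0^{n+\ln\mu-2}\frac{dz}{r(z)}\le6ne^{-D}+6e^{-2}\mu<\mu.$$
Hence $V(T)\ge n+\ln\mu-2>n$.

The sales rate is $-r'(V(t))$, so the unit survives until time-to-go $t$ with probability $r(V(T))/r(V(t))$. The price always exceeds $V(t)$. A sale below $n-D$ therefore has probability at most
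$$r(n)/r(n-D)\le6e^{-D}\mathcal S(n)=6e^{-D}.$$
Such a sale yields welfare at most $n+1$, since $p+m(p)$ is increasing.

Sales above $n+D$ yield expected welfare at most $T[pd(p)+\mathcal S(p)]$ evaluated at $p=n+D$, because the bracket decreases in $p$. This is $O(\mu ne^{-D})$.

Sales outside $[n-D,n+D]$ thus contribute $O(n^{-2})$ to both revenue and surplus. Averaging (7) over the remaining sales gives
$$S_d\le1-\frac\gamma n\,(V(T)-n)+O(n^{-3/2})\le1-\frac\gamma n(\ln\mu-2)+O(n^{-3/2}).$$

**Step 4: Comparison.** Since $\mu\ge\ln n\ge\ln p_*$, equation (6) implies
$$\gamma\mu(\ln\mu-2)\ge\frac{\ln\ln p_*-2}{\ln\ln p_*-3}\ge1+\frac1{\ln\ln n}.$$
Together with (9), this gives
$$n\mu\,(S_f-S_d)\ge\frac1{\ln\ln n}-O\Big(\frac{\ln n}{\sqrt n}\Big).$$
The right side is positive when $a$, and hence $n$, is large. This contradicts the hypothesis. ∎

### A.4. Proof of Theorem 2

Rescaling prices preserves the comparison, so we work with (3). We regard $k$, $m$, and $\varphi$ as functions of $\ell=-\ln q$. The positive constants $C$ and $\delta$ may change from line to line and do not depend on $B$, $T$, or $c$.

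**The demand function.** Call the second integral in (3) $k(\ell)$. Then $k'=k-j$ and $p'=k$. So $k$ is indeed the reciprocal hazard rate, and
$$\varphi(\ell)=\int_0^\ell j(u)\,du,\qquad m(\ell)=\int_0^\infty k(\ell+u)e^{-u}du.$$
The demand function is regular, with $d(\hat p)=1$. Define
$$\omega(\ell)=\frac1{\bar\ell\,\ln\bar\ell\,(B+\ln\ln\bar\ell)}.$$
This function is nonincreasing, and $0\le-j'/j\le\omega$ almost everywhere. Differentiating under the integrals gives
$$0<-\frac{k'}k=\frac jk-1\le\omega,\qquad 0<-\frac{m'}m=\frac km-1\le\omega.\tag{10}$$
The hazard rate is therefore strictly increasing, and $m\sim k\sim j$. Since $\ell j(\ell)\le p(\ell)\le\ell+1$ for $\ell\ge0$, we have $m\ln\ln p\to B+\ln\ln B$.

For $\ell\ge0$,
$$\ell\le\frac{\varphi(\ell)}{j(\ell)}\le\ell+\frac1B\int_0^\ell(\ln\ln\bar\ell-\ln\ln\bar u)\,du=\ell+\frac1B\int_B^{\bar\ell}\frac{du}{\ln u}\le\ell\Big(1+\frac2{B\ln\bar\ell}\Big).$$
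Let $\mu=Td(p_f)$, $\xi=\ln(T/\mu)>0$, and $y=y(\mu)$. Lemma 1 says that $y=\varphi(\xi)/k(\xi)$. By (10),
$$\xi\le y\le\xi\Big(1+\frac3{B\ln\bar\xi}\Big)\le2\xi.\tag{11}$$

Finally, let $R(q)=qk$ and $s=1-k(0)\in(0,e^{-B}]$. Then $R'(q)=j$, so $R$ is increasing and convex, with $R(0)=0$. It satisfies $R(q)\ge q-s$, with equality for $q\ge e^{-B}$. If $q$ is the optimal rate at marginal value $z$, then $r(z)=R(q)$.

**Bounds on the dynamic policy.** For either policy, let $Q$ be expected sales, let $\tau$ be the expected time in stock, and let $H$ be the expected time integral of $R$ at the current sales rate. Subscripts $d$ and $f$ identify the policy.

**Lemma 3.** *Let $N$ be Poisson with mean $T$, and put $\pi=\Pr(N=c)$ and $w=w(T)$. Then*
$$Q_d\ge\bar Q:=\mathbb E[N\mid N\le c],\qquad H_d\ge T(1-s)\Big(1-\frac{\pi+sw}{1-w}\Big).$$
*If $c=1$, then $H_d=T(1-s)(1-Q_d)$.*

*Proof.* Let $q_x(t)$ be the optimal rate with inventory $x$, and set $q_0=0$. For $x\ge1$, differentiating (2) gives
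$$\frac d{dt}R(q_x)=-q_x\big(R(q_x)-R(q_{x-1})\big),\qquad q_x(0)=1.\tag{12}$$
This is the backward equation of the inventory process. So $R$ evaluated along that process has constant expectation, and $H_d=TR(q_c(T))$. Evaluating the expectation at $t=0$ proves the last claim.

Convexity of $R$ and (12) give $q_x'\ge-q_x(q_x-q_{x-1})$. The functions $u_x=R(q_x)+s$ satisfy the same inequality, because $q_x\le u_x$ and $u_x\ge u_{x-1}$. They also satisfy $u_x(0)=1$ for $x\ge1$.

Consider the system $a_x'=-a_x(a_x-a_{x-1})$ with $a_x(0)=1$ for $x\ge1$ and $a_0\equiv\theta$. Its solution is
$$a_x=\frac{W_{x-1}}{W_x},\qquad W_x(t)=\sum_{i\ge0}\theta^{(i-x)^+}\frac{t^i}{i!}\quad(0^0=1),$$
as follows from $W_x'=W_{x-1}$. The right side of the system increases in $a_{x-1}$. Induction on $x$ and scalar comparison give $q_x\ge a_x$ when $\theta=0$, and $u_x\ge a_x$ when $\theta=s$.

For $\theta=0$, the forward equations show that the process with rates $a_x$ has inventory $x$ at time-to-go $t$ with probability
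$$\frac{(T-t)^{c-x}}{(c-x)!}\,\frac{W_x(t)}{W_c(T)}.$$
Its total sales are thus distributed as $N$ given $N\le c$. Higher rates give more sales by coupling, so $Q_d\ge\bar Q$.

For $\theta=s$,
$$1-a_c(T)=(1-s)\frac{\sum_{i\ge c}s^{i-c}T^i/i!}{W_c(T)}\le(1-s)\frac{\pi+sw}{1-w}.$$
Since $H_d=T(u_c(T)-s)$, the bound on $H_d$ follows. ∎

**Poisson estimates.** For a Poisson variable $N$ with arbitrary mean $\mu$, let $L=c-M$ and $J=L/\alpha=\mathbb E[c-N\mid N<c]$. Since $\mathbb E[N;N\le c]=\mu\alpha$,
$$\frac{\mathbb E[N\mid N\le c]}{c-\mathbb E[N\mid N\le c]}=\frac\mu J,\qquad \frac ML=(1+y)\frac\mu J.\tag{13}$$

**Lemma 4.** *Let $\Lambda=1+\ln(1+y(\mu))$ and $I=\mu-c-c\ln(\mu/c)$. For all $c\ge1$ and $\mu>0$:*

*(a) $-\mu J'/J\ge\mu(c-1)/(\mu+c)^2$;*

*(b) $I\le\Lambda$ if $\mu\ge c$;*

*(c) $\Theta:=(c/L)\ln(\mu/M)\le y\Lambda(\ln\Lambda+C)$.*

*Proof.* The Poisson family has monotone likelihood ratios. Hence $J$ is nonincreasing in $\mu$, and $J^+:=\mathbb E[N-c\mid N>c]$ is nondecreasing.

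(a) The case $c=1$ is trivial. For $c\ge2$, applying (13) with capacity $c-1$ gives
$$\frac{c-J}{J-1}=\frac\mu{\tilde J},$$
where $\tilde J\in[1,c-1]$ is nonincreasing in $\mu$. Logarithmic differentiation yields
$$-\frac{\mu J'}J\ge\frac{c-J}{c-1}\cdot\frac{J-1}J.$$
The bounds on $\tilde J$ show that the two factors are at least $\mu/(\mu+c-1)$ and $(c-1)/(\mu+c)$, respectively.

(b) Chernoff's bound gives $1-w\le e^{-I}$, so $\mu\alpha=\mathbb E[N;N\le c]\le ce^{-I}$. Also $M\ge M(c)\ge c-\sqrt c/2\ge c/2$. Thus $1+y\ge e^I/2$.

(c) We have $\Theta/y=\mu\ln(\mu/M)/(Jw)$. Put $\theta=\mu/c$.

Suppose $\theta\ge2$. Then $c\theta\le7I$ and $1/w\le1+Ce^{-I}$. Using $J\ge1$ and $M\ge cw$,
$$\Theta/y\le c\theta\,\frac{\ln\theta+\ln(1/w)}w\le c\theta\ln\theta+C.$$
Moreover, $c\theta\ln\theta=I\ln\theta+c(1+\ln\theta)\ln\theta\le I(\ln\theta+C)$. The claim follows from $\theta\le7I\le7\Lambda$.

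Suppose $\theta\le2$. Concavity of $M$ gives $\mu/M\le4$. Since $\mu-M=wJ^+$, we get $\Theta/y\le4J^+/J$. It remains to show that $J^+/J\le C\Lambda$.

For $c\le\mu\le2c$, put $D=\mu-c+\sqrt c$. By the central limit theorem, $w\ge\inf_c w(c)>0$. Also $\mathbb E(N-c)^+\le2D$. Hence $J^+\le CD$.

The successive probabilities of $c-N$ given $N<c$ have ratios $(c-i)/\mu\le1$ for $i\ge1$. These ratios are at least $1-D/c$ for $i\le c/(2D)$. So at least $c/(2D)$ of the probabilities are at least half the largest, and each is at most $4D/c$. This forces $J\ge c/(8D)$. Therefore
$$J^+/J\le CD^2/c\le C(1+I)\le C\Lambda.$$
For $\mu<c$, the ratio $J^+/J$ is at most its value at $\mu=c$, which is at most $C$. ∎

We now prove that $S_d>S_f$. We first choose a large absolute constant $K$ for Case 1, and then take $B$ large.

**Case 1: $c\ge KT$.** Put $a=T/c\le1/K$, and let $\pi$ and $w$ be as in Lemma 3. Beyond $c$, successive Poisson probabilities have ratio at most $a$. For large $K$,
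$$\pi\le(ea)^c,\qquad w\le2a\pi,\qquad T-M(T)\le2w,\qquad\alpha(T)\ge1/2.$$
By (11), $\xi\le y(T)\le2w/a\le1$. Write $q=e^{-\xi}$ for the static sales rate.

*Time in stock.* We claim that
$$\tau_d-\tau_f\le2Tw.\tag{14}$$
Selling at rate one gives expected time in stock $M(T)\le\tau_f$. This proves (14) when $T\ge1$.

When $T<1$, every marginal value is below one, so the optimal rate is $e^{-\Delta V}\le1$. The likelihood of any sales path, relative to selling at rate one, is at least
$$\exp\Big(-\sum_{x=1}^c\Delta V(T,x)\Big)=e^{-V(T,c)}\ge e^{-T}.$$
Hence $T-\tau_d\ge e^{-T}(T-M(T))$, which gives (14).

*The gain in $H$.* We claim that
$$H_d-H_f\ge\delta Tw.\tag{15}$$
By Lemma 1, $H_f=k(\xi)M(\mu)=Tg(q)\alpha(\mu)$. Also $g(q)\le g(1)=1-s$.

Let $c\ge2$. For large $K$ we have $c\pi/a\le ec(ea)^{c-1}\le1/32$, uniformly in $c$. Thinning a Poisson process gives
$$1-\alpha(\mu)\ge e^{-c\xi}(\pi+w)\ge\pi+w-\frac{2cw}a\,2\pi\ge\pi+\frac{7w}8.$$
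For large $K$ and $B$ we also have $(\pi+sw)/(1-w)\le\pi+w/8$. Lemma 3 now gives (15).

Let $c=1$, so that $T\le1/K$. Both policies use rates of at least $1/e$ while in stock, so $H=Q-s\tau$ for both. Combining this with the last part of Lemma 3 and $H_f=Tg(q)(1-Q_f)$ gives
$$\big(1+T(1-s)\big)(H_d-H_f)=T\big(1-s-g(q)\big)\alpha(\mu)-Ts(1-s)(\tau_d-\tau_f).$$
Here $1-s-g(q)=1-(1+\xi)e^{-\xi}\ge\xi^2/4$ and $\alpha(\mu)\ge1/2$. Also $2\xi\ge y\ge\mu/2\ge T/(2e)$ and $w\le T^2/2$. The first term on the right is thus at least $\delta Tw$. By (14), the subtracted term is at most $2sTw$. This proves (15) for large $B$.

*From $H$ to surplus.* Let $\rho=1-s/q\ge1/2$ and $\Psi=\sigma-\rho R$. On $[e^{-B},1]$ we have $\Psi'(u)=s/q-s/u$. So $q$ minimizes $\Psi$ on that interval, and $\Psi(e^{-B})-\Psi(q)\ge s(B-2)$.

On $(0,e^{-B})$ we have $\Psi'=k-\rho j\le s/q$, so $\Psi\ge\Psi(e^{-B})-s$ there. Hence $q$ minimizes $\Psi$ on all of $[0,1]$.

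Write $\Psi(q)=-b$. Since $\Psi(0)=0$, (10) gives $0\le b\le q\,(k(\xi)-m(\xi))\le\omega(0)$. Integrating over the time in stock gives $S_d\ge\rho H_d-b\tau_d$ and $S_f=\rho H_f-b\tau_f$. By (14) and (15),
$$S_d-S_f\ge\big(\delta/2-2\omega(0)\big)Tw>0$$
for large $B$.

**Case 2: $c<KT$.** Evaluate $M$, $L$, $\Lambda$, and $\Theta$ at $\mu=Td(p_f)$. By (13),
$$\Gamma:=\frac{\bar Q/(c-\bar Q)}{M/L}=\frac{e^\xi}{1+y}\cdot\frac{J(\mu)}{J(T)}.$$
We claim that, for large $B$,
$$1-1/\Gamma\ge\delta\min(\xi,1).\tag{16}$$
By (11),
$$\ln\Gamma\ge\big[\xi-\ln(1+\xi)\big]+\ln\frac{J(\mu)}{J(T)}-\frac3B\min(\xi,1).$$
The first two terms are nonnegative. If $\xi\ge1/(12K)$, the first is bounded below by a positive constant.

If $\xi<1/(12K)$, then $\mu\ge c/(eK)$ and $y<1/(6K)$. This excludes $c=1$, for which $y\ge\mu/2$. Lemma 4(b) gives $\mu\le Cc$, so $[\mu,T]\subset[c/(eK),Cc]$. Lemma 4(a) then gives $\ln(J(\mu)/J(T))\ge\delta\xi$. This proves (16). In particular, $\bar Q>M$.

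The function $\sigma$ is increasing and convex, because $\sigma'=k$ increases with the sales rate. Jensen's inequality and Lemma 3 give
$$S_d\ge T\sigma(\bar Q/T)=\bar Q\,m\big(\ln(T/\bar Q)\big)\ge\bar Q\,m\big(\xi+\ln(\mu/M)\big).$$
We also have $S_f=Mm(\xi)$ and $\ln(\bar Q/M)\ge1-M/\bar Q=(L/c)(1-1/\Gamma)$. Using (10),
$$\ln\frac{S_d}{S_f}\ge\ln\frac{\bar Q}M-\omega(\xi)\ln\frac\mu M\ge\frac Lc\Big[1-\frac1\Gamma-\omega(\xi)\Theta\Big].$$
It remains to show that the bracket is positive.

If $\xi\le B$, then (11) and Lemma 4(c) give
$$\omega(\xi)\Theta\le\frac{C\xi\ln\ln B}{B^2}\le\frac{C\ln\ln B}{B}\min(\xi,1).$$
For large $B$ this is smaller than the right side of (16).

If $\xi>B$, then $y\le\xi(1+3/\ln\xi)$ and $\Lambda\le\ln\xi+2$. For large $B$, uniformly in $\xi>B$, Lemma 4(c) gives
$$\omega(\xi)\Theta\le\Big(1+\frac6{\ln\xi}\Big)\frac{\ln\ln\xi+C}{\ln\ln\xi+B}\le1-\frac1{4\ln\ln\xi}+\frac6{\ln\xi}<1-2\xi e^{-\xi}\le1-\frac1\Gamma.$$
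Thus $S_d>S_f$ in every market. ∎

### A.5. Proof of Proposition 2

Start with $q^{1-1/b}$ on $[0,1]$, and replace it by its chord on $A=(\frac12-\theta,\frac12+\theta)$. Call the result $g$. It is concave and strictly increasing, and $g(q)/q$ is strictly decreasing. Let $d$ be the inverse of $g(q)/q$ for $p\ge1$, with $d=1$ on $[0,1]$. Then $\hat p=1$. The elasticity $g/(g-qg')$ is uniformly within $\varepsilon$ of $b$ when $\theta$ is small.

Let $q_x(t)$ be an optimal rate and $D_x=\partial_t\Delta V(t,x)$. We have $D_1=r(V(t,1))>0$. For $x\ge2$, (2) gives $D_x'=-q_xD_x+q_{x-1}D_{x-1}$ almost everywhere, with $D_x(0)=0$. By induction, $D_x>0$ for $t>0$. So for each $x$, $\Delta V(t,x)$ equals the slope of the chord at no more than one time. At all other times the optimal rate lies outside $A$.

The welfare rate $U(q)=g(q)+\sigma(q)=\int_0^q g(u)\,du/u$ is increasing and strictly concave. Outside $A$ it lies weakly below the line through its values at the endpoints of $A$. That line has positive slope and equals $U(\frac12)-\delta$ at $\frac12$, for some $\delta>0$. Expected sales are at most $T/2$, so welfare under dynamic pricing is at most $T(U(\frac12)-\delta)$.

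A static rate $q$ earns at most $Tg(q)\min(1,1/(2q))$, and this bound has its unique maximum at $q=\frac12$. The rate $\frac12$ earns $Tg(\frac12)-O(\sqrt n)$. Every optimal static rate therefore tends to $\frac12$, and static welfare is $TU(\frac12)+o(n)$.

The welfare loss is thus at least $2\delta n-o(n)$. The surplus loss is at least as large, because dynamic pricing does not lower revenue. ∎
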